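\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\A}{\mathfrak{A}_d}
\newcommand{\Ahat}{\widehat{\mathfrak{A}}_d}
\newcommand{\Rk}{\mathfrak{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{A}

\title{The Limits of Robust Principal Component Analysis:\\
Exact Rates for the Unexplained Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

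\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) reports a $d$-dimensional subspace together with the variance that this subspace leaves unexplained. Given $N$ observations in a Hilbert space, of which fewer than $L$ are arbitrary outliers and the rest have fourth moment at most one, the Median of Means PCA of Paul, Chakraborty and Das estimates both with error $O(\sqrt{(d+L)/N})$. This paper determines how far that guarantee can be improved. For the subspace, no improvement is possible. For the unexplained variance, we show that the minimax rate is
\[
\min\Bigg\{1,\ \sqrt{\frac{d}{N\log(1+d/L)}}\Bigg\},
\]
up to universal constants, for all $d$ and all $L\le N/2$. This rate is not the sum of a sampling error and a contamination error. Under Huber's i.i.d.\ contamination we prove that the rate is such a sum, so the two standard outlier models differ here by an unbounded factor. The lower bound uses outliers that are fixed before the inliers are drawn. The matching estimator is built from products of unitary operators and uses no knowledge of the moments. Both bounds extend to moments of every order in $(2,4]$.
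\end{abstract}

\section{Introduction}

Principal component analysis (PCA) answers two questions about a centered distribution $P$ on a real separable Hilbert space $\cH$: which $d$-dimensional subspace fits $P$ best, and how good is the fit? Let $\Pi_V$ be the orthogonal projector onto $V$, and let $\xi_V(x)=\|x-\Pi_Vx\|^2$. If the covariance operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the \emph{unexplained variance} and the \emph{excess risk} of a subspace $V$ are
\begin{equation}\label{eq:def}
\A(\Sigma)=\inf_{\dim V=d}P\xi_V=\sum_{j>d}\lambda_j,
\qquad
\Rk(V)=P\xi_V-\A(\Sigma).
\end{equation}
The first quantity is the one used to choose $d$, or to decide whether the data are close to low-dimensional at all.

One outlier can ruin the empirical answer to either question. Paul, Chakraborty and Das \cite{PCD} therefore proposed Median of Means PCA (MoMPCA), which follows the approach of \cite{LLM}. It splits the sample into blocks and minimizes $\mathrm{MoM}(\xi_V)$, the median of the block averages of $\xi_V$. Suppose that fewer than $L$ of the $N$ observations are outliers, and that the others are drawn independently from $P$ with $\mu_4=\E\|X\|^4<\infty$. Theorems 2 and 3 of \cite{PCD}, applied with $20L<N$ blocks, show that the minimizer $\widehat V_d$ satisfies
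\begin{equation}\label{eq:pcd}
\Rk(\widehat V_d)+\big|\mathrm{MoM}(\xi_{\widehat V_d})-\A(\Sigma)\big|\le C\sqrt{\frac{\mu_4(d+L)}{N}}
\end{equation}
with probability at least $1-e^{-2L}$. The bound does not involve the dimension of $\cH$, and the outliers may be dependent and unbounded. Their paper ends by asking for faster rates and for lower bounds.

We find the best possible bound for each term of \eqref{eq:pcd} under the same assumptions. For the second term, $d+L$ has to be replaced by the logarithmic mean of $L$ and $d+L$,
\begin{equation}\label{eq:k}
k_{d,L}=\frac{d}{\log(1+d/L)},\qquad L\le k_{d,L}\le d+L .
\end{equation}
Our contributions, collected in Table~\ref{tab}, are the following.
\begin{itemize}
\item No estimator of $\A(\Sigma)$ has error of smaller order than $\sqrt{\mu_4\min\{1,k_{d,L}/N\}}$, even if the outliers are deterministic (Theorem~\ref{th:lower}). A simpler argument shows that the excess risk bound in \eqref{eq:pcd} is optimal (Theorem~\ref{th:subspace}).
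\item An explicit estimator attains the first of these lower bounds, with the same confidence as \eqref{eq:pcd} (Theorem~\ref{th:upper}). Like MoMPCA, it needs only $d$ and $L$. It gains a factor of order $\sqrt{\log(2+d/L)}$ over \eqref{eq:pcd}. It remains optimal when only a moment of order $q\in(2,4]$ exists.
\item When the outliers are i.i.d., as in Huber's model, the rate is the clean rate plus the usual contamination term (Corollary~\ref{cor:rates}). With about $d/\log d$ outliers, this is smaller than the rate for arbitrary outliers by a factor of order $\sqrt{\log d/\log\log d}$. Thus the freedom that \cite{PCD} gives to the outliers has a statistical price.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Target & Contamination & Minimax rate\\
\midrule
Subspace (excess risk) & fewer than $L$ arbitrary outliers & $\sqrt{(d+L)/N}$\\[2pt]
Unexplained variance & fewer than $L$ arbitrary outliers & $\sqrt{d/(N\log(1+d/L))}$\\[2pt]
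Unexplained variance & Huber's model with fraction $\varepsilon$ & $\sqrt{d/(N\log(1+d))}+\sqrt{\varepsilon}$\\
\bottomrule
\end{tabular}
\caption{Rates for $\mu_4\le1$ and $\dim\cH\ge4d$, up to universal constants. Each rate is capped at $1$.}
\label{tab}
\end{table}

Section~\ref{sec:method} constructs the estimator. Section~\ref{sec:theory} proves the lower bounds and then the upper bound, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations:} We write $\|\cdot\|_1$ and $\|\cdot\|_{HS}$ for the trace and Hilbert--Schmidt norms, and $x\otimes x$ for the operator $u\mapsto\langle x,u\rangle x$. Operators with complex coefficients act on the complexification of $\cH$, and $\ii=\sqrt{-1}$. Throughout, $q\in(2,4]$, $\alpha=1-2/q$ and $\mu_q=\E_P\|X\|^q$, so that the fourth moment corresponds to $\alpha=1/2$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $\asymp$ means equality up to such constants. The positive and negative parts of $u$ are $u^+$ and $u^-$.

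\subsection{Related Works}

For bounded data, error bounds of order $\sqrt{d/N}$ for sums of empirical eigenvalues go back to \cite{STWCK,BBZ}. Under heavy tails and outliers, \eqref{eq:pcd} is the best earlier bound that we know. Improvements over empirical eigenvalues have been obtained under structural assumptions. Kong and Valiant \cite{KV} treat linear images of vectors with i.i.d.\ coordinates, and Koltchinskii \cite{Kol} treats smooth trace functionals of Gaussian covariances. Logarithmic gains have also been found recently for the spectrum of a quantum state \cite{PSTW,BST}, where the observations are of a different kind.

If $P$ is supported on an orthonormal system and its negatives, the eigenvalues of $\Sigma$ are the probabilities of a discrete distribution. In that case, and without outliers, the gain of a logarithm in the sample size is well known \cite{VV,HJW,WY}. Our lower bound starts from the method of priors with matching moments \cite{LNS}, in the Chebyshev form that Wu and Yang \cite{WY} used for the support size. We add outliers that cancel the remaining discrepancy exactly. Distributions on coordinate vectors are also a standard source of lower bounds for the subspace problem; see \cite{NKW} for the online version.

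In Huber's model, Chen, Gao and Ren \cite{CGR} show that the minimax rate is at least the maximum of the clean rate and a modulus of continuity, and they attain this bound in several covariance problems. Blanc and Valiant \cite{BV} use support size estimation to separate adaptive from oblivious deletion of data. Our separation is between fixed and i.i.d.\ outliers, neither of which depends on the inliers.

Several parts of the estimator have precedents. Nonsmooth functionals are estimated through trigonometric approximation in \cite{LNS}, and complex analysis is applied to the estimation of the unseen in \cite{PW}. Random products of unitaries approximate a matrix exponential in \cite{Cam}. Our product expands into weighted versions of the increasing cycles of \cite{KV}, and the truncation level is chosen in the manner of \cite{KMRSZ}. The new ingredient is Theorem~\ref{th:fourier}. It reduces the bias in terms of the fourth moment alone, while keeping a deterministic bound on the influence of every observation.

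\subsection{A Motivating Example}

The value reported by MoMPCA can be as inaccurate as \eqref{eq:pcd} allows. Let $d\le N$, and let $e_1,\dots,e_{4d}$ be orthonormal. Let $X=0$ with probability $1-d/(2N)$, and otherwise let $X$ be uniform on the vectors $\pm(2N/d)^{1/4}e_j$. Then $\mu_4=1$ and $\A(\Sigma)=\frac34\sqrt{d/(2N)}$. By Markov's inequality, with probability at least $1/2$ a clean sample has at most $d$ nonzero points. One subspace then contains all the data, so the minimum of the MoMPCA objective is zero for every number of blocks.

A better estimator must therefore infer variance in directions that it has not observed. In this example the evidence is that the observed directions rarely repeat. A few outliers can forge repetitions, and this is how $L$ enters the logarithm in \eqref{eq:k}.

\section{Estimation with Unitary Products}\label{sec:method}

\subsection{Problem Setup}

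For a positive trace class operator $A$, define $\A(A)=\inf_{\dim V=d}\tr(\Pi_{V^\perp}A)$, in agreement with \eqref{eq:def}. It follows that
\begin{equation}\label{eq:lip}
|\A(A)-\A(A')|\le\|A-A'\|_1 .
\end{equation}
We first express $\A(A)$ approximately through the traces $\tr\sin(tA)$. Let $U$ have the triangular density $(1-|u|)^+$, whose characteristic function is $\chi(t)=2(1-\cos t)/t^2$. For $\theta,\lambda\ge0$ and $h>0$, put
\[
f_{\theta,h}(\lambda)=\E\big[\operatorname{sign}(\theta+hU)\min\{\lambda,|\theta+hU|\}\big].
\]

\begin{lemma}\label{lem:smooth}
We have $f_{\theta,h}(0)=0$, and $f'_{\theta,h}$ is nonincreasing and $(1/h)$-Lipschitz with values in $[0,1]$. For every positive trace class operator $A$,
\begin{gather}
\tr f_{\theta,h}(A)=\frac2\pi\int_0^\infty\tr\sin(tA)\,\frac{\sin(t\theta)\chi(ht)}{t^2}\,dt,\label{eq:fourier}\\
\A(A)-dh\le\sup_{\theta\ge h}\big\{\tr f_{\theta,h}(A)-d\theta\big\}\le\A(A).\label{eq:var}
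\end{gather}
\end{lemma}

\begin{proof}
The derivative is $\sP(\theta+hU>\lambda)-\sP(\theta+hU<-\lambda)$. It is at most $1$ and vanishes for large $\lambda$. If $g$ is the density of $hU$, the second derivative is $g(\lambda+\theta)-g(\lambda-\theta)\in[-1/h,0]$. This proves the first claim.

For $\lambda\ge0$ and real $s$, we have $\operatorname{sign}(s)\min\{\lambda,|s|\}=\frac2\pi\int_0^\infty\sin(t\lambda)\sin(ts)t^{-2}\,dt$. Put $s=\theta+hU$, take expectations, and sum over the eigenvalues $\lambda_j$ of $A$. This gives \eqref{eq:fourier}, where Fubini's theorem applies because $\sum_j|\sin(t\lambda_j)|\le t\tr A$.

For $s\ge0$, let $G(s)=\sum_j\min\{\lambda_j,s\}-ds$. Then $G(s)\le\A(A)$ and $G(\lambda_d+s)\ge\A(A)-ds$. For $\theta\ge h$, the expression in braces in \eqref{eq:var} equals $\E G(\theta+hU)$. This gives the upper bound, and the choice $\theta=\lambda_d+h$ gives the lower bound.
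\end{proof}

\subsection{The Estimator}

Let $\ell=\max\{1,\log(1+d/L)\}$, and let $z_1,\dots,z_M$ be a finite sequence in the unit ball of $\cH$. For $t>0$ and $\re\gamma>0$, define
\begin{equation}\label{eq:T}
B_{t,\gamma}(z)=\frac{\ii t\,z\otimes z}{1-\ii\gamma t\|z\|^2},
\qquad
T(t,\gamma)=\tr\big[(I+B_{t,\gamma}(z_1))\cdots(I+B_{t,\gamma}(z_M))-I\big].
\end{equation}
The parameter $\gamma$ trades bias against stability. Suppose the $z_i$ are i.i.d.\ and $M$ is Poisson, and let $S=\E\sum_iz_i\otimes z_i$. At $\gamma=0$ the product is unbiased for $e^{\ii tS}$, but it can be exponentially large. On the line $\re\gamma=1/2$ it is biased, but every factor is unitary. We use only this line, and extrapolate towards $\gamma=0$ with a contour integral, oriented upwards:
\begin{equation}\label{eq:Phi}
\widehat\Phi(t)=\frac{3}{\pi\ii\ell^3}\int_{\re\gamma=1/2}\frac{e^{\ell\gamma}}{\gamma^4}\,T(t,\gamma)\,d\gamma .
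\end{equation}
Low frequencies need no such correction. With $\widehat S=\sum_{i\le M}z_i\otimes z_i$ and $w(t)=\chi(t/\ell)-\chi(t)$, we set
\begin{align}
\widehat F(\theta)&=\tr f_{\theta,1}(\widehat S)+\frac2\pi\int_0^\infty\im\widehat\Phi(t)\,\frac{\sin(t\theta)w(t)}{t^2}\,dt,\label{eq:Fhat}\\
\Psi(z_1,\dots,z_M)&=\sup_{\theta\ge1/\ell}\big\{\widehat F(\theta)-d\theta\big\}.\label{eq:Psi}
\end{align}
Algorithm~\ref{alg} applies $\Psi$ to the data after mapping them into the unit ball by $\varphi_s(x)=x/\max\{\sqrt s,\|x\|\}$. The input $\varepsilon$ is used only for Huber's model. In the setting of \cite{PCD}, one takes $\varepsilon=0$.

\begin{algorithm}[ht]
\caption{Robust estimation of the unexplained variance}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: $x_1,\dots,x_N$, integers $d,L\ge1$, and $\varepsilon\in[0,1]$.
\State \textbf{Output}: $\Ahat$.
\State Set $k=k_{d,L}+\varepsilon N$ and $n=\lfloor N/3\rfloor$. Draw $M\sim\Poi(n)$.
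\State Set $\widehat\rho(s)=\sum_{i\le n}\|\varphi_s(x_i)\|^4$ and $\tau=\inf\{s\in2^{\mathbb Z}:\widehat\rho(s)\le7k\}$.
\State If $n<4k$, or $M>N$, or $\tau=0$, return $\Ahat=0$.
\State Otherwise return $\Ahat=(\tau/n)\,\Psi(\varphi_\tau(x_1),\dots,\varphi_\tau(x_M))$.
\end{algorithmic}
\end{algorithm}

\subsection{Centering}

If the mean is unknown, one can run the algorithm on the differences $(x_{2i}-x_{2i-1})/\sqrt2$. A difference of two inliers is centered and has covariance $\Sigma$, and its $q$-th moment is at most $2^{q/2}\E\|X-\E X\|^q$. The number of outliers does not increase, so only the constants change.

\subsection{Computation}

The estimator depends on the data only through inner products, so it also applies to kernel PCA. Let $\Gamma$ be the Gram matrix of $z_1,\dots,z_M$, let $\Gamma^{\uparrow}$ be its strictly upper triangular part, and let $\Lambda$ be diagonal with entries $\ii t/(1-\ii\gamma t\|z_i\|^2)$. Expanding \eqref{eq:T} gives $T(t,\gamma)=\tr[(I-\Lambda\Gamma^{\uparrow})^{-1}\Lambda\Gamma]$, which takes $O(M^3)$ operations to evaluate. Two scalar integrals and a scalar maximization remain. We analyze them as exact operations.

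\section{Theoretical Properties}\label{sec:theory}

\subsection{Notation and Setup}

As in \cite{PCD}, the indices $\{1,\dots,N\}$ are split into an unknown set of inliers $\cI$ and a set of outliers $\cO$.

\begin{ass}\label{a1}
The points $\{x_i\}_{i\in\cI}$ are i.i.d.\ with law $P$.
\end{ass}
\begin{ass}\label{a2}
$P$ is centered and $\mu_q<\infty$.
\end{ass}
\begin{ass}\label{a3}
$|\cO|<L$.
\end{ass}

The outliers are otherwise arbitrary, and $L=1$ is the clean case. In \cite{PCD}, $q=4$ and $L$ denotes the number of blocks, which must exceed $2|\cO|$. The two uses of $L$ thus agree up to a constant factor. Estimators may be randomized.

\subsection{Lower Bounds}

In this subsection we assume $1\le L\le N/2$ and $\dim\cH\ge4d$, and we fix orthonormal vectors $e_1,\dots,e_{4d}$. Both lower bounds use the following family of datasets. Let $N_0=N-L+1$, let $0<\kappa\le N_0/100$, and put $a=(N_0/\kappa)^{2/q}$. Take real numbers $r_j\ge0$ and integers $o_j\ge0$, for $j\le4d$, such that
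\begin{equation}\label{eq:adm}
\sum_jr_j\le\kappa,\qquad\sum_jo_j<L .
\end{equation}
Let $P_r$ give mass $r_j/(2N_0)$ to each of $\pm\sqrt a\,e_j$, and the remaining mass to $0$. It is centered and has $\mu_q\le1$. The eigenvalues of its covariance are
\begin{equation}\label{eq:eig}
\frac{ar_j}{N_0}=\frac{r_j}{\kappa}\Big(\frac{\kappa}{N_0}\Big)^{\alpha}.
\end{equation}
Draw $N_0$ inliers from $P_r$. For each $j$, add $o_j$ outliers equal to $\pm\sqrt a\,e_j$ with independent fair signs. Add further outliers at $0$ to reach $N$ points, and arrange all the points in a uniformly random order.

Given the positions and signs of the outliers, this dataset satisfies A\ref{a1}--A\ref{a3} with deterministic outliers. It is therefore enough to bound the probability of error from below on average over a random choice of $(r,o)$.

\begin{lemma}\label{lem:counts}
Let $Y_j$ be the number of data points equal to $\pm\sqrt a\,e_j$. The conditional law of the dataset given $Y=(Y_j)$ does not depend on $(r,o)$. The law of $Y$ is within $0.01$ in total variation of the law of independent variables $\Poi(r_j)+o_j$.
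\end{lemma}

\begin{proof}
Given $Y$, the order is uniform and the signs are independent and fair, which proves the first claim. Let $s=\sum_jr_j$. The number of nonzero inliers is binomial with parameters $N_0$ and $s/N_0$. Its total variation distance from $\Poi(s)$ is at most $s/N_0\le0.01$ \cite{BH}. Given their sum, the inlier counts and the independent Poisson counts have the same multinomial law.
\end{proof}

We begin with the subspace, for which standard arguments suffice.

\begin{theorem}\label{th:subspace}
For every estimator $\widehat V$ of a $d$-dimensional subspace, there are a distribution $P$ with $\mu_q\le1$ and deterministic outliers, satisfying A\ref{a1}--A\ref{a3}, such that with probability at least $1/4$,
\[
\Rk(\widehat V)\ge c\min\{1,(d+L)/N\}^{\alpha}.
\]
\end{theorem}

\begin{proof}
Split the coordinates into $d$ groups of four. In each group, choose one active coordinate uniformly and independently. Put $r_j=b$ on the active coordinates and $r_j=0$ on the others, and let $\kappa=db$. By \eqref{eq:eig},
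\[
\Rk(\widehat V)=(1-W)(\kappa/N_0)^\alpha,\qquad W=\frac1d\sum_{j\text{ active}}\|\Pi_{\widehat V}e_j\|^2\in[0,1].
\]
By Markov's inequality, $\E W\le1/2$ implies $\sP(W\le2/3)\ge1/4$. It therefore suffices to obtain $\E W\le1/2$ with $\kappa\ge c\min\{N,d+L\}$.

If $d\ge L$, use the construction without outliers, so that $N_0=N$, and take $b=\min\{1/4,N/(100d)\}$. A given group appears in the sample with probability at most $b$. In a group that does not appear, the active coordinate remains uniform given the data. Since $\sum_j\|\Pi_{\widehat V}e_j\|^2\le d$, we get $\E W\le b+1/4\le1/2$.

If $d<L$, take $b=L/(100d)$. Put $o_j=0$ on the active coordinates. On the others, take independent $\Poi(b)$ variables conditioned on $\sum_jo_j<L$. The conditioning event has probability at least $0.97$ by Markov's inequality. By Lemma~\ref{lem:counts}, for every choice of active coordinates, $Y$ is within $0.04$ in total variation of $4d$ independent $\Poi(b)$ variables. Data independent of that choice would give $\E W\le1/4$. Hence $\E W\le1/4+0.04$.
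\end{proof}

An estimate of $V\mapsto P\xi_V$ with uniform error $\delta$ yields a subspace with excess risk $O(\delta)$. Theorem~\ref{th:subspace} thus shows that the uniform deviation bound in Theorem 2 of \cite{PCD} is also optimal.

For the unexplained variance, we need two laws for the pair $(r_j,o_j)$. They must have very different numbers of positive rates and give exactly the same law to the count.

\begin{lemma}\label{lem:priors}
Let $J\ge1$ be an integer and $0<b\le1/(1000J)$. There are two laws $\sP_0,\sP_1$ of a pair $(R,O)\in[0,\infty)\times\{0,1,2,\dots\}$ with the following properties.
\begin{enumerate}
\item[(i)] $\sP_0(R>0)\le1/8$ and $\sP_1(R=b)=1/2$.
\item[(ii)] Under both laws, $\E R\le b$ and $\E O\le4^{-J}/1000$.
\item[(iii)] The variable $\Poi(R)+O$ has the same distribution under both laws.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_0,\dots,y_J$ be the extreme points of the Chebyshev polynomial $\mathsf T_J$, mapped affinely from $[-1,1]$ onto $[8,8+32J^2]$. Lagrange interpolation gives weights $u_i$ with $g(1)=\sum_iu_ig(y_i)$ for every polynomial $g$ of degree at most $J$. Since $1$ lies outside the interval, the $u_i$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, we obtain
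\[
\sum_i|u_i|=\mathsf T_J\Big(1+\frac7{16J^2}\Big)\le\cosh1<2 .
\]
On $(0,\infty)$, define the law of $R$ under $\sP_0$ and under $\sP_1$ to be, respectively,
\[
\frac12\sum_i\frac{u_i^+}{y_i}\,\delta_{by_i}
\qquad\text{and}\qquad
\frac12\,\delta_b+\frac12\sum_i\frac{u_i^-}{y_i}\,\delta_{by_i}.
\]
Put the remaining mass at $0$. Then (i) holds, and $R=0$ has probability at least $3/8$ under both laws. For $0\le m\le J$,
\[
\E_1R^{m+1}-\E_0R^{m+1}=\frac{b^{m+1}}2\Big(1-\sum_iu_iy_i^m\Big)=0 .
\]
The common mean is $\frac b2\sum_iu_i^+\le b$. Also $R\le40J^2b\le J/25$, so that $0\le\E_\omega R^{m+1}\le b(J/25)^m$ for all $m\ge0$ and $\omega\in\{0,1\}$.

Let $Q_\omega$ be the law of $\Poi(R)$ under $\sP_\omega$. Expanding $e^{-R}$ gives, for $s\ge1$,
\[
sQ_\omega(s)=\sum_{i\ge0}\frac{(-1)^i\,\E_\omega R^{s+i}}{i!\,(s-1)!}.
\]
Collect the terms with $s-1+i=m$, and use $m!\ge(m/e)^m$ and $2e/25<1/4$. This yields
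\begin{equation}\label{eq:disc}
\sum_{s\ge1}s\,|Q_1(s)-Q_0(s)|\le b\sum_{m>J}\frac{(2J/25)^m}{m!}\le b\sum_{m>J}4^{-m}\le\frac{4^{-J}}{1000}.
\end{equation}
Now let $O=0$ whenever $R>0$, and set
\[
\sP_\omega(R=0,\,O=s)=\big(Q_{1-\omega}(s)-Q_\omega(s)\big)^+,\qquad s\ge1 .
\]
This is possible because, by \eqref{eq:disc}, these numbers sum to less than $3/8$. The bound on $\E O$ also follows from \eqref{eq:disc}. Under either law, $\Poi(R)+O$ takes each value $s\ge1$ with probability $\max\{Q_0(s),Q_1(s)\}$, which proves (iii).
\end{proof}

\begin{theorem}\label{th:lower}
For every real-valued estimator $\widehat A$, there are a distribution $P$ with $\mu_q\le1$ and deterministic outliers, satisfying A\ref{a1}--A\ref{a3}, such that with probability at least $1/4$,
\[
|\widehat A-\A(\Sigma)|\ge c\min\Big\{1,\frac{d}{N\log(1+d/L)}\Big\}^{\alpha}.
\]
\end{theorem}

\begin{proof}
Suppose first that $d\ge400L$. Set
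\[
J=\lceil\log(1+d/L)\rceil,\qquad b=\min\Big\{\frac1{1000J},\frac{N_0}{40000\,d}\Big\},\qquad\kappa=400\,db .
\]
Then $\min\{k_{d,L}/5,N/200\}\le\kappa\le N_0/100$. Under hypothesis $\omega\in\{0,1\}$, draw the $4d$ pairs $(r_j,o_j)$ independently from the law $\sP_\omega$ of Lemma~\ref{lem:priors}. Since $4^{-J}\le L/d$, we have $\E\sum_jr_j\le\kappa/100$ and $\E\sum_jo_j\le L/250$. Hence \eqref{eq:adm} fails with probability at most $0.014$. By Chebyshev's inequality, each of the following statements fails with probability at most $4/d\le0.01$:
\begin{itemize}
\item under hypothesis $0$, at most $d$ of the $r_j$ are positive;
\item under hypothesis $1$, at least $3d/2$ of the $r_j$ equal $b$.
\end{itemize}
Condition each prior on \eqref{eq:adm} and on its own statement above. This changes it by at most $0.03$ in total variation. By \eqref{eq:eig}, we then have $\A(\Sigma)=0$ under hypothesis $0$, whereas under hypothesis $1$,
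\[
\A(\Sigma)\ge\frac{db}{2\kappa}\Big(\frac\kappa{N_0}\Big)^\alpha=\frac1{800}\Big(\frac\kappa{N_0}\Big)^\alpha=:\Delta .
\]
By Lemma~\ref{lem:counts} and Lemma~\ref{lem:priors}(iii), the laws of $Y$ under the two hypotheses are each within $0.04$ of one common law. The two laws of the dataset are therefore within $0.08$ of each other. So the probability of $\widehat A\ge\Delta/2$ under hypothesis $0$ and the probability of $\widehat A<\Delta/2$ under hypothesis $1$ sum to at least $0.92$. Under one of the hypotheses, the error is at least $\Delta/2$ with probability at least $0.46$.

Now suppose that $d<400L$, so that $k_{d,L}\le401L$. Take $\kappa=L/100$ and $b=\kappa/(4d)$. Under hypothesis $1$, let $r_j=b$ and $o_j=0$ for all $j$. Under hypothesis $0$, let $r_j=0$, and let the $o_j$ be independent $\Poi(b)$ variables conditioned on $\sum_jo_j<L$, an event of probability at least $0.99$. The values of $\A(\Sigma)$ are $\frac34(\kappa/N_0)^\alpha$ and $0$. The two laws of the dataset are within $0.03$ of each other, and we conclude as before.
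\end{proof}

\subsection{Bounds on the Bias and the Influence}

We turn to the upper bound. In this subsection and the next, $z_1,z_2,\dots$ are i.i.d.\ in the unit ball of $\cH$, and $M\sim\Poi(n)$ is independent of them. We write
\[
S=n\,\E[z_1\otimes z_1],\qquad v=n\,\E\|z_1\|^4,\qquad\Phi(t)=\tr(e^{\ii tS}-I).
\]
A function of finite sequences in the unit ball is called \emph{$K$-stable} if inserting any point $z$, at any position of any sequence, changes its value by at most $K\|z\|^2$. This is a deterministic property, so it also controls the effect of outliers.

\begin{theorem}\label{th:fourier}
Let $\beta=16e^{\ell/2}\ell^{-3}$. For every $t>0$, the statistic $\widehat\Phi(t)$ is $\beta t$-stable, and
\[
|\E\widehat\Phi(t)-\Phi(t)|\le\frac{3e\,t^2v}{\ell}.
\]
\end{theorem}

\begin{proof}
For $z\ne0$, put $y=t\|z\|^2$. Then $B_{t,\gamma}(z)$ is the projector onto the line through $z$, multiplied by
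\[
\zeta=\frac{\ii y}{1-\ii\gamma y}=\frac{-1}{\gamma+\ii/y}.
\]
The second expression shows that
\begin{equation}\label{eq:zeta1}
\re\zeta=-|\zeta|^2\re\gamma,\qquad|1+\zeta|^2=1+(1-2\re\gamma)|\zeta|^2 .
\end{equation}
Moreover, $|1-\ii\gamma y|=|\gamma|\,|\gamma^{-1}-\ii y|\ge\re\gamma/|\gamma|$. Therefore
\begin{equation}\label{eq:zeta2}
|\zeta|\le\frac{|\gamma|\,y}{\re\gamma},\qquad|\zeta-\ii y|=|\gamma y\zeta|\le\frac{|\gamma|^2y^2}{\re\gamma}.
\end{equation}

Let $\re\gamma=1/2$. By \eqref{eq:zeta1}, every factor in \eqref{eq:T} is unitary. Inserting $z$ thus changes $T(t,\gamma)$ by $\tr(W_1B_{t,\gamma}(z)W_2)$, where $W_1,W_2$ are unitary. This has modulus at most $|\zeta|\le2|\gamma|t\|z\|^2$. In particular $|T(t,\gamma)|\le2|\gamma|tM$, so the integral \eqref{eq:Phi} converges absolutely and commutes with the expectation. The change in $\widehat\Phi(t)$ is at most
\[
\frac{3e^{\ell/2}}{\pi\ell^3}\cdot2t\|z\|^2\int_{\mathbb R}\frac{du}{(1/4+u^2)^{3/2}}=\frac{48e^{\ell/2}}{\pi\ell^3}\,t\|z\|^2\le\beta t\|z\|^2 .
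\]

For the bias, let $D(\gamma)=n\,\E B_{t,\gamma}(z_1)$. By \eqref{eq:zeta2}, $D$ is analytic on $\re\gamma>0$ as a trace class valued function. By independence and the Poisson generating function,
\[
\E T(t,\gamma)=\E\tr\big[(I+D(\gamma)/n)^M-I\big]=\tr(e^{D(\gamma)}-I)=:\psi(\gamma),
\]
and $\psi$ is analytic on the same half-plane. By \eqref{eq:zeta1}, $D(\gamma)+D(\gamma)^*$ is negative semidefinite. Hence $e^{sD(\gamma)}$ is a contraction for $s\ge0$. Duhamel's formula
\[
e^{D}-e^{\ii tS}=\int_0^1e^{sD}(D-\ii tS)e^{\ii(1-s)tS}\,ds
\]
and \eqref{eq:zeta2} now give
\begin{equation}\label{eq:psi}
|\psi(\gamma)-\Phi(t)|\le\|D(\gamma)-\ii tS\|_1\le\frac{|\gamma|^2t^2v}{\re\gamma}.
\end{equation}
By Laplace inversion, $\frac1{2\pi\ii}\int_{\re\gamma=1/2}e^{\ell\gamma}\gamma^{-4}\,d\gamma=\ell^3/6$. Consequently
\[
\E\widehat\Phi(t)-\Phi(t)=\frac3{\pi\ii\ell^3}\int_{\re\gamma=1/2}\frac{e^{\ell\gamma}}{\gamma^4}\big(\psi(\gamma)-\Phi(t)\big)\,d\gamma .
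\]
By \eqref{eq:psi}, the integrand is $O(|\gamma|^{-2})$ between the lines $\re\gamma=1/2$ and $\re\gamma=1/\ell$. Cauchy's theorem lets us move the contour to the second line. There \eqref{eq:psi} bounds the modulus of the right side by
\[
\frac{3e}{\pi\ell^3}\,\ell t^2v\int_{\mathbb R}\frac{du}{\ell^{-2}+u^2}=\frac{3e\,t^2v}{\ell}.\qedhere
\]
\end{proof}

\subsection{Uniform Concentration Bounds}

We use two known facts about a square integrable real functional $Z$ of a Poisson process with intensity measure $\nu$. Let $D_xZ$ be the change in $Z$ when the point $x$ is added. Suppose that $|D_xZ|\le K$ and $\int|D_xZ|^2\,d\nu(x)\le\sigma^2$ always hold. Then $\Var Z\le\sigma^2$ \cite[Theorem 18.7]{LP}. Also, by \cite[Proposition 3.1]{Wu},
\[
\sP(Z-\E Z>u)\le\exp\Big(-\frac u{2K}\log\Big(1+\frac{Ku}{\sigma^2}\Big)\Big),\qquad u>0 .
\]
Attach to $z_1,\dots,z_M$ the order statistics of $M$ independent uniform times. This produces a Poisson process on $[0,1]\times\cH$, and adding a point to it inserts a term into the sequence. Every real $K$-stable function $Z$ of $(z_1,\dots,z_M)$ therefore satisfies, for all positive $\bar v\ge v$ and $u>0$,
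\begin{equation}\label{eq:conc}
\Var Z\le K^2v,\qquad\sP(Z>\E Z+Ku)\le\exp\Big(-\frac u2\log\Big(1+\frac u{\bar v}\Big)\Big).
\end{equation}

\begin{theorem}\label{th:conc}
Let $k\ge k_{d,L}$. The statistic $\Psi$ is $54\sqrt{k/L}$-stable. If $v\le20k$, then for every integer $j\ge1$,
\[
\sP\big(|\Psi(z_1,\dots,z_M)-\A(S)|>Cjk\big)\le e^{-4jL}.
\]
\end{theorem}

\begin{proof}
We have $0\le\chi(t)\le\min\{1,4/t^2\}$ and $1-\chi(t)\le t^2/12$. Hence $|w(t)|\le\min\{t^2/12,\,1,\,4\ell^2/t^2\}$, and
\begin{equation}\label{eq:w}
\int_0^\infty|w(t)|\,dt\le4\ell,\qquad\int_0^\infty\frac{|w(t)|}t\,dt\le\frac1{24}+\log\ell+2\le3\ell .
\end{equation}

We first prove stability. Adding $z\otimes z$ to $\widehat S$ decreases no eigenvalue and increases their sum by $\|z\|^2$. Since $0\le f'_{\theta,1}\le1$, the first term of \eqref{eq:Fhat} is $1$-stable. By Theorem~\ref{th:fourier} and \eqref{eq:w}, the second term converges absolutely and is $2\ell\beta$-stable. So every $\widehat F(\theta)$, and hence $\Psi$, is $K$-stable with $K=1+32e^{\ell/2}\ell^{-2}$. We claim that $e^\ell/\ell\le ek/L$. If $\ell=1$, this holds because $k\ge L$. Otherwise it holds because $k/L\ge(e^\ell-1)/\ell$. It follows that $K\le54\sqrt{k/L}$.

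Next let
\[
Z=\sup_{\theta\ge1/\ell}\big|\widehat F(\theta)-\tr f_{\theta,1/\ell}(S)\big|,
\]
which is also $K$-stable. By \eqref{eq:var} and $d/\ell\le k$,
\begin{equation}\label{eq:red}
|\Psi-\A(S)|\le Z+k .
\end{equation}
Since $\im\Phi(t)=\tr\sin(tS)$, formula \eqref{eq:fourier} gives $Z\le Z_1+Z_2$, where
\[
Z_1=\frac2\pi\int_0^\infty\big|\im\widehat\Phi(t)-\im\Phi(t)\big|\frac{|w(t)|}{t^2}\,dt,
\qquad
Z_2=\sup_{\theta\ge0}\big|\tr f_{\theta,1}(\widehat S)-\tr f_{\theta,1}(S)\big| .
\]
Theorem~\ref{th:fourier} and \eqref{eq:conc} give $\E|\im\widehat\Phi(t)-\im\Phi(t)|\le3et^2v/\ell+\beta t\sqrt v$. Hence, by \eqref{eq:w},
\begin{equation}\label{eq:Z1}
\E Z_1\le21v+K\sqrt v .
\end{equation}

To bound $Z_2$, write $f=f_{\theta,1}$. Take orthonormal bases of $\cH$ made of eigenvectors $\widehat u_i$ of $\widehat S$ and $u_m$ of $S$, with eigenvalues $\widehat\lambda_i$ and $\lambda_m$. The array $p_{im}=\langle\widehat u_i,u_m\rangle^2$ has all row and column sums equal to one. Since $f'$ is $1$-Lipschitz,
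\begin{align}
\big|\tr f(\widehat S)-\tr f(S)-\tr f'(S)(\widehat S-S)\big|
&=\Big|\sum_{i,m}p_{im}\big[f(\widehat\lambda_i)-f(\lambda_m)-f'(\lambda_m)(\widehat\lambda_i-\lambda_m)\big]\Big|\nonumber\\
&\le\frac12\sum_{i,m}p_{im}(\widehat\lambda_i-\lambda_m)^2=\frac12\|\widehat S-S\|_{HS}^2 .\label{eq:taylor}
\end{align}
The last expression does not depend on $\theta$, and its expectation is $v/2$.

For the linear term, let $E_s$ be the spectral projector of $S$ for the interval $[0,s)$. These projectors form a countable increasing family, with $E_0=0$. Because $f'$ is continuous and decreases from at most $1$ to $0$, the operator $f'(S)=\int_0^1\mathbf 1\{f'(S)>y\}\,dy$ is an average of them. The linear term is thus at most
\[
Z_3=\sup_s|\tr E_s(\widehat S-S)|
\]
in modulus. Subtracting an independent copy from $\widehat S$ gives the law of $\sum_{i\le M'}\sigma_i\,z_i\otimes z_i$, where $M'\sim\Poi(2n)$ and the $\sigma_i$ are independent fair signs. With independent standard Gaussian variables $g_i$, two applications of Jensen's inequality give
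\[
\E Z_3\le\E\sup_s\Big|\sum_{i\le M'}\sigma_i\|E_sz_i\|^2\Big|\le\sqrt{\frac\pi2}\;\E\sup_s\Big|\sum_{i\le M'}g_i\|E_sz_i\|^2\Big| .
\]
Condition on $M'$ and the $z_i$. Put $H=\sum_i\|z_i\|^4$ and $h(s)=\sum_i\|z_i\|^2\|E_sz_i\|^2\in[0,H]$. Each $\|E_sz_i\|^2$ is nondecreasing in $s$ and lies in $[0,\|z_i\|^2]$, so
\[
\sum_i\big(\|E_sz_i\|^2-\|E_{s'}z_i\|^2\big)^2\le|h(s)-h(s')| .
\]
By the Sudakov--Fernique inequality, the expected supremum of the Gaussian process is at most that of Brownian motion on $[0,H]$, which is $\sqrt{2H/\pi}$. The process is symmetric and vanishes at $s=0$, so the absolute value costs at most a factor $2$. Hence $\E Z_3\le2\,\E\sqrt H\le2\sqrt{2v}$.

Combining this with \eqref{eq:Z1} and \eqref{eq:taylor}, we get $\E Z\le22v+(K+3)\sqrt v\le Ck$. Finally, apply \eqref{eq:conc} with $\bar v=20k$ and $u=18j\sqrt{kL}$. We have $18\sqrt{kL}\le\bar v$, and $\log(1+x)\ge x/2$ on $[0,1]$. Therefore
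\[
\sP\big(Z>\E Z+18jK\sqrt{kL}\big)\le\exp\Big(-9j\sqrt{kL}\cdot\frac{18\sqrt{kL}}{40k}\Big)\le e^{-4jL}.
\]
Since $K\sqrt{kL}\le54k$, the theorem follows from \eqref{eq:red}.
\end{proof}

We can now show that Theorem~\ref{th:lower} is sharp. The statement allows i.i.d.\ and arbitrary outliers at the same time. The case $\varepsilon=0$ covers A\ref{a1}--A\ref{a3}, by taking fresh draws $y_i$ from $P$ for $i\in\cO$.

\begin{theorem}\label{th:upper}
Let $P$ satisfy A\ref{a2}, let $Q$ be any distribution on $\cH$, and let $y_1,\dots,y_N$ be i.i.d.\ with law $(1-\varepsilon)P+\varepsilon Q$. Suppose that $x_i\ne y_i$ for at most $L$ indices, where these indices and the new values may depend on the whole sample. Then, with probability at least $1-e^{-2L}$, the output of Algorithm~\ref{alg} satisfies
\[
|\Ahat-\A(\Sigma)|\le C\mu_q^{2/q}\min\Big\{1,\frac d{N\log(1+d/L)}+\varepsilon\Big\}^{\alpha}.
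\]
\end{theorem}

\begin{proof}
Recall that $k=k_{d,L}+\varepsilon N\ge L$. If $n<4k$, then $N<14k$, and the output $0$ has error at most $\tr\Sigma\le\mu_q^{2/q}$. So assume $n\ge4k$, which implies $n\ge N/4$ and $\varepsilon\le1/12$. We may also assume $\mu_q>0$, since otherwise we can use any positive number in its place and let that number decrease to $0$. Put
\[
s_1=(N\mu_q/k)^{2/q},\qquad\delta=s_1k/N=\mu_q^{2/q}(k/N)^\alpha .
\]
We must bound the error by $C\delta$. Extend $(y_i)$ to an infinite i.i.d.\ sequence. By the Chernoff bound, $\sP(M>N)\le\sP(M>3n)\le e^{-n}\le e^{-4L}$.

\emph{The truncation level.} For $s>0$, let $W(s)=\sum_{i\le n}\|\varphi_s(y_i)\|^4$ and $\rho(s)=\E W(s)$. Put $\rho(0)=\rho(0+)=n\sP(y_1\ne0)$. The function $\rho$ is continuous and nonincreasing, and it tends to $0$ at infinity. The summands of $W(s)$ lie in $[0,1]$, so
\[
|\widehat\rho(s)-W(s)|\le L\le k,\qquad\E e^{\pm W(s)}\le\exp\big((e^{\pm1}-1)\rho(s)\big).
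\]
Since $\min\{u,1\}^2\le u^{q/2}$, we have $\rho(s_1)\le n\mu_qs_1^{-q/2}+\varepsilon n\le k$. Hence $\sP(W(s_1)>6k)\le e^{-4k}$. Outside this event $\widehat\rho(s_1)\le7k$, and so $\tau\le2s_1$.

If $\rho(0)>20k$, choose $s_0>0$ with $\rho(s_0)=20k$. Then $\sP(W(s_0)\le8k)\le e^{-4k}$. Outside this event $\widehat\rho(s_0)>7k$, and so $\tau\ge s_0$. Whether or not $\rho(0)>20k$, we conclude that with probability at least $1-2e^{-4L}$,
\begin{equation}\label{eq:tau}
\tau\le2s_1\qquad\text{and}\qquad\rho(\tau)\le20k .
\end{equation}

\emph{The truncation bias.} Let $\Sigma_s=s\,\E_P[\varphi_s(X)\otimes\varphi_s(X)]$ and $\Sigma_0=0$. Under \eqref{eq:tau}, we have $(1-\varepsilon)nP(\|X\|^2>\tau)\le20k$. H\"older's inequality gives
\begin{equation}\label{eq:trunc}
\|\Sigma-\Sigma_\tau\|_1\le\E_P\big[\|X\|^2\mathbf 1\{\|X\|^2>\tau\}\big]\le\mu_q^{2/q}P(\|X\|^2>\tau)^\alpha\le C\delta .
\end{equation}
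By \eqref{eq:lip}, this settles the case $\tau=0$. For $s>0$, let $S_s=n\,\E[\varphi_s(y_1)\otimes\varphi_s(y_1)]$. If $s\le2s_1$, then
\begin{equation}\label{eq:huber}
\|(s/n)S_s-\Sigma_s\|_1\le2\varepsilon s\le4\delta .
\end{equation}

\emph{The estimation error.} The level $\tau$ depends on the data and on the outliers, so we control all of its possible values together. List the numbers $s\in2^{\mathbb Z}$ with $s\le2s_1$ and $\rho(s)\le20k$ as $s^{(1)}>s^{(2)}>\cdots$. This list is deterministic, and $s^{(j)}\le2^{2-j}s_1$. For $s=s^{(j)}$, apply Theorem~\ref{th:conc} to $z_i=\varphi_s(y_i)$, for which $v=\rho(s)$. Except on an event of probability at most $\sum_{j\ge1}e^{-4jL}\le2e^{-4L}$, we have for every $j$ and $s=s^{(j)}$,
\[
\big|\Psi(\varphi_s(y_1),\dots,\varphi_s(y_M))-\A(S_s)\big|\le Cjk .
\]
Passing from the $y_i$ to the $x_i$ takes at most $L$ deletions and $L$ insertions. By stability, this changes $\Psi$ by at most $108\sqrt{kL}\le108k$. If \eqref{eq:tau} holds, $\tau>0$ and $M\le N$, then $\tau=s^{(j)}$ for some $j$, and
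\[
\big|\Ahat-\A\big((\tau/n)S_\tau\big)\big|\le\frac{2^{2-j}s_1}{n}\,(Cj+108)k\le C\delta .
\]
Together with \eqref{eq:lip}, \eqref{eq:trunc} and \eqref{eq:huber}, this proves the error bound. The total probability of failure is at most $5e^{-4L}\le e^{-2L}$.
\end{proof}

\subsection{Minimax Rates and Inference for Real Vector Spaces}

By the \emph{minimax error} in a model we mean the infimum of those $\delta$ for which some estimator has error at most $\delta$, with probability at least $4/5$, at every instance of the model. In Huber's model, the observations are i.i.d.\ with law $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary.

\begin{corollary}\label{cor:rates}
Let $\dim\cH\ge4d$ and $1\le L\le N/2$, and let $P$ range over the centered distributions with $\mu_q\le1$. The minimax error for $\A(\Sigma)$ is
\[
\asymp\min\{1,k_{d,L}/N\}^\alpha\ \text{ under A\ref{a1}--A\ref{a3}},
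\qquad
\asymp\min\{1,k_{d,1}/N+\varepsilon\}^\alpha\ \text{ in Huber's model}.
\]
For $q=4$, the minimax excess risk under A\ref{a1}--A\ref{a3} is $\asymp\min\{1,(d+L)/N\}^{1/2}$.
\end{corollary}

\begin{proof}
The first rate follows from Theorems~\ref{th:lower} and~\ref{th:upper}. In Huber's model, the upper bound is Theorem~\ref{th:upper} with $L=1$. The choice $Q=P$ and Theorem~\ref{th:lower} with $L=1$ give the term $k_{d,1}/N$ of the lower bound. For $\varepsilon>0$, let $Q$ be uniform on the vectors $\pm\varepsilon^{-1/q}e_j$, $j\le4d$. The law $P_1=(1-\varepsilon)\delta_0+\varepsilon Q$ has $\mu_q=1$, and it is a contamination both of itself and of $\delta_0$. The unexplained variances of these two laws are $\frac34\varepsilon^\alpha$ and $0$, which gives the term $\varepsilon$. The last claim follows from Theorem~\ref{th:subspace}, from \eqref{eq:pcd}, and from the trivial bound $\Rk(V)\le\tr\Sigma\le1$.
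\end{proof}

For $\cH=\mathbb R^p$ and $\mu_4\asymp p^2$, Corollary 1 of \cite{PCD} shows that the excess risk of MoMPCA tends to zero when $L\to\infty$ and $p^2(d+L)=o(N)$. We can now say what is necessary.

\begin{corollary}
Let $\cH=\mathbb R^p$ with $p\ge4d$, and let $L\to\infty$ with $L\le N/2$. Consider convergence in probability, uniformly over A\ref{a1}--A\ref{a3} with $\mu_4\le p^2$. Some estimator has vanishing excess risk if and only if $p^2(d+L)=o(N)$. The quantity $\A(\Sigma)$ can be estimated consistently if and only if $p^2k_{d,L}=o(N)$, and the normalized quantity $\A(\Sigma)/p$ if and only if $k_{d,L}=o(N)$.
\end{corollary}

\begin{proof}
Multiplying the data by $\sqrt p$ multiplies $\mu_4$ by $p^2$ and every error by $p$. Necessity then follows from Theorems~\ref{th:subspace} and~\ref{th:lower}. Sufficiency follows from \eqref{eq:pcd} and Theorem~\ref{th:upper}.
\end{proof}

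In particular, if $L\le d^{0.99}$, the normalized unexplained variance can be estimated from $N\gg d/\log d$ observations. This includes samples with $N<d$, for which the minimum of the MoMPCA objective is always zero.

\textbf{Remark: Cost of Arbitrary Outliers.} Let $d\to\infty$, $N\ge d$, $L=\lceil d/\log d\rceil$ and $q=4$. The clean rate and the contamination term $\sqrt{L/N}$ are both of order $\sqrt{d/(N\log d)}$. So is the rate in Huber's model with $\varepsilon=L/N$. With the same number of fixed outliers, the rate is $\sqrt{d/(N\log\log d)}$. The outliers in Theorem~\ref{th:lower} contribute only $O(L/k_{d,L})$ times the variance that separates the two hypotheses. They do their damage by adjusting how many directions are seen once, twice, three times, and so on.

\textbf{Remark: Role of the Heavy Tails.} Truncation alone does not reduce Theorem~\ref{th:upper} to a result for bounded data. For $q=4$, the squared norms are truncated at a level $\tau$ that can be of order $\sqrt{\mu_4N/k}$. A bounded-data guarantee of order $\tau\sqrt{k/N}$ would then be no better than the trivial bound $\sqrt{\mu_4}$. It is essential that the bias in Theorem~\ref{th:fourier} involves only the average $v$ of the fourth powers.

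\section{Conclusion}\label{sec:conclusion}

Under a fourth moment and arbitrary outliers, MoMPCA finds the principal subspace at the optimal rate. Its estimate of the unexplained variance can be improved, and the best possible improvement replaces $d+L$ by $d/\log(1+d/L)$. Each additional order of bias correction multiplies the influence of an observation by a constant. The lower bound shows that no estimator avoids the resulting limit of about $\log(d/L)$ orders, unless more is assumed about the outliers.

The results are theoretical. We have not optimized the constants, studied the discretization of the integrals, or run experiments. We also leave open the exact rate under moments of order above four, and adaptation to an unknown number of outliers.

\end{document}
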